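\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Likelihood-Free Multi-agent Reinforcement Learning for Partially Observable Environments in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Multi-agent reinforcement learning methods that estimate a hidden state by social learning need no transition model, but they assume that each agent knows the likelihood of its observations under every state. This paper shows that the likelihoods are not needed either. We give a decentralized polynomial-time procedure that learns to recognize states from unlabeled observations. It applies to conditionally independent sensors with arbitrary unknown noise of bounded variance. At each step, the network need only collect a logarithmic amount of information about each pair of states. For polynomially small error, this amount is necessary up to a constant factor even when the likelihoods are known. Any algorithm for fully observed environments can then be run unchanged, which yields near-optimal policies and equilibria without optimization oracles. Two observations per agent and step can suffice, whereas with one observation the same task is superpolynomially hard for statistical-query algorithms. A special case clusters spherical Gaussian mixtures in polynomial time at the optimal separation, with no further condition on the means.
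\end{abstract}

\section{Introduction}
Agents that share an environment rarely observe its state. Each has a noisy sensor, and often only the network as a whole can tell two states apart. Zhaikhan and Sayed \cite{ZS} proposed to place social learning inside the learning loop. At every step the agents take several observations, pool them over a graph, and pass the resulting belief to the multi-agent off-policy actor-critic (MAOPAC) algorithm \cite{Suttle}. Their aim is a decentralized, model-free method that behaves as if the state were visible.

Their method does not use the transition model, but it does use the observation model. Measuring a likelihood directly requires data labeled with the state, and the state is what the agents cannot see. Learning the likelihoods without labels is a mixture-learning problem on a joint observation space that is exponentially large in the number of agents. We therefore ask whether a network that knows \emph{neither} model can efficiently reproduce fully observed learning, using about as many observations per step as it would need with known likelihoods.

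We prove that it can. Let there be $K$ agents and $S$ states, and let each agent take $2T$ observations per step. Let $\Delta$ be the minimum, over pairs of states, of $\sum_k\log(1+\mathrm{SNR}_k)$, where $\mathrm{SNR}_k$ is the signal-to-noise ratio of agent $k$ for that pair. If
\begin{equation}\label{eq:intro}
T\Delta\ge C\log(SKT/\eta),
\end{equation}
the agents learn in polynomial time to decide, with error $\eta$, whether two steps had the same state (Theorem \ref{thm:test}). They can then reproduce the run of any fully observed learner, including learners whose behavior changes over time in order to explore (Theorem \ref{thm:sim}). In particular, they can learn an equilibrium in time polynomial in $K$ (Corollary \ref{cor:control}). Condition \eqref{eq:intro} is optimal up to a constant when $\eta\le 1/(SKT)$ (Theorem \ref{thm:margin}). It allows two observations per agent, and we show that one is not enough for efficient statistical-query algorithms (Theorem \ref{thm:sq}).

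Section \ref{sec:art} reviews earlier work, and Section \ref{sec:model} defines the model. Section \ref{sec:alg} presents the algorithm and Section \ref{sec:theory} its guarantees. Section \ref{sec:disc} gives the lower bounds, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

\section{State of the art}\label{sec:art}
\subsection{Settings}
Planning in a decentralized partially observable Markov decision process (Dec-POMDP) is NEXP-hard \cite{Bernstein}, so some structure is required. Under observability conditions, partially observable games can be learned without knowing the sensors \cite{LSJ,LZ}. The sample bounds grow with the joint observation space, hence exponentially with $K$. The algorithms either use intractable optimization \cite{LSJ} or, following \cite{GMR}, take quasi-polynomial time \cite{LZ}. Recent work on independent learning assumes decoupled dynamics \cite{JK}. We place no restriction on the dynamics and use the conditional independence of the sensors instead.

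\subsection{State estimation with known likelihoods}
Belief sharing has been used for policy evaluation \cite{Kayaalp} and for policy optimization \cite{ZS}. The inner loop of \cite{ZS} was removed in \cite{ZKS} for slowly changing states. These works take the likelihoods as given. Social machine learning \cite{SML} replaces them with classifiers trained on labeled data.

\subsection{State estimation with unknown likelihoods}
\subsubsection{Reinforcement learning}
Methods for decodable states usually call a regression or clustering oracle \cite{Du,Feng}. The alternation between unsupervised learning and a tabular learner in our Algorithm \ref{alg:main} follows Feng et al.\ \cite{Feng}. Guo et al.\ \cite{Guo} study repeated observations of a state and assign labels by closeness tests, as we do. Their tests use a number of observations polynomial in the size of the observation space.

\subsubsection{Mixture models}
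Spectral clustering needs a squared separation of about $\sqrt S$ \cite{VW}. Sum-of-squares methods need higher-moment bounds, and their running time is polynomial only for separation $S^{\Omega(1)}$ \cite{HL,KSS}. Multi-view methods use cross-moments of independent views, as we do, under rank conditions on the means \cite{CKLS,AHK}.

The closest work concerns spherical Gaussians, where squared separation $\Theta(\log S)$ is the statistical threshold \cite{RV}. Liu and Li \cite{LL} reached $\log^{1+c}S$ in polynomial time. They also treat translates of a single Poincar\'e distribution. Diakonikolas and Kane \cite{DK} reached $O(\log S)$ when the largest and smallest distances between means are comparable. Two of our ideas come from \cite{LL}: testing differences of samples, and handling a large tensor through successive low-dimensional projections. Projections along a tree are also familiar from the hierarchical singular value decomposition \cite{Gras}.

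The moment estimators in \cite{LL,DK} are built from a noise law that is common to all components and available to the algorithm. Here the noise law is unknown, differs between agents and between states, and may be heavy-tailed. We know of no earlier polynomial-time method for this setting at logarithmic separation.

\section{Model Setting}\label{sec:model}
There are $K$ agents on a connected undirected graph, and the state space $\mathcal S$ has at most $S$ elements. At each step the agents choose a joint action from a set $\mathcal A$ and receive local rewards, whose average is the team reward. Rewards and transitions depend on the state and the joint action in an arbitrary unknown way.

Before acting, agent $k$ receives observations $\xi_{k,1},\dots,\xi_{k,2T}\in\mathbb R^d$, where $T\ge1$. These may be raw readings or fixed features of them. The observations of all agents at one step form a \emph{record}. A record consists of two \emph{views},
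\[
x=(\xi_{k,t})_{k\le K,\,t\le T},\qquad x'=(\xi_{k,T+t})_{k\le K,\,t\le T}.
\]
We call an index $i=(k,t)$ of a view an \emph{item}.

\begin{assumption}[\textbf{Independent observations}]\label{as:ind}
Given the past and the current state $s$, the observations in a record are independent, and those of agent $k$ have law $L_k(\cdot|s)$.
\end{assumption}

\begin{assumption}[\textbf{Bounded variance}]\label{as:var}
Each $L_k(\cdot|s)$ has a mean $m_k(s)$ and a covariance matrix $\preceq I$.
\end{assumption}

Any known variance bound can be reduced to this one by rescaling. The agents know $S,K,T$ and $d$, but neither the laws nor their means. The \emph{identifiability margin} is
\begin{equation}\label{eq:margin}
\Delta\triangleq\min_{s\ne\tilde s}\sum_{k=1}^K\log\big(1+\|m_k(s)-m_k(\tilde s)\|^2\big).
\end{equation}

For finite alphabets with one-hot features, $\Delta>0$ is the usual global identifiability condition. The margin can also be compared with
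\[
\Delta_{\rm KL}\triangleq\min_{s\neq\tilde s}\sum_k D_{\rm KL}\big(L_k(\cdot|s)\,\|\,L_k(\cdot|\tilde s)\big).
\]
Suppose that agent $k$ has a distribution $q_k$ with $q_k/\rho\le L_k(\cdot|s)\le\rho q_k$ for all $s$. If likelihood ratios are bounded by $\rho$, as in \cite{ZKS}, the marginal law of its unlabeled readings qualifies. Encode symbol $o$ as $e_o/\sqrt{\rho q_k(o)}$. Then Assumption \ref{as:var} holds, and the squared distance between two means is at least $\rho^{-2}$ times the $\chi^2$-divergence. Since $\log(1+\rho^{-2}\chi^2)\ge\rho^{-2}\log(1+\chi^2)\ge\rho^{-2}D_{\rm KL}$,
\begin{equation}\label{eq:KL}
\Delta\ge\rho^{-2}\Delta_{\rm KL}.
\end{equation}

A \emph{learner} is any randomized multi-agent procedure that acts for $N$ steps and, at each step, is given a state label in $\{1,\dots,S\}$. In its \emph{ideal run}, the label is $\sigma(s)$, where $s$ is the true state and $\sigma$ is a uniformly random injection fixed for the run. The ideal run is thus a fully observed run with the states renamed. We assume that independent runs can be started, as in any episodic task. Running time counts arithmetic operations and symmetric eigendecompositions of polynomial size.

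\section{Likelihood-Free Learning for Dec-POMDP}\label{sec:alg}
\subsection{Comparing two records}
Let $x$ and $\tilde x$ be views from two independent records. For each item, its agent draws an independent uniform $U_i\in[0,1]$ and forms
\begin{equation}\label{eq:psi}
\psi_i=\Big(1,\ \tfrac{1}{30}U_i(x_i-\tilde x_i)\Big)\in\mathbb R^{d+1}.
\end{equation}
If the two states agree, $\bigotimes_i\psi_i$ has second moment at most one in every direction. If they differ, it is exponentially large in the direction of its mean. The factors $U_i$ make this hold with high probability even for heavy-tailed noise. There are at most $S^2$ mean directions, so it suffices to keep $S^2$ well-chosen coordinates of the tensor.

These coordinates are computed on a rooted tree whose leaves are the items. Each leaf is the only child of its parent, and every other internal node has two children. There are fewer than $3KT$ nodes, of which fewer than $2KT$ are internal. A leaf outputs $z_i=\psi_i$. An internal node $b$ computes
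\begin{equation}\label{eq:node}
y_b=\bigotimes_{c\text{ child of }b}z_c,\qquad z_b=W_by_b,
\end{equation}
where $W_b$ has $\min\{S^2,\dim y_b\}$ orthonormal rows. Put $D_b=d+1$ for leaves and $D_b=S^2$ for internal nodes. For a target error $\eta$, the \emph{comparator} $(W_b)$ raises an \emph{alarm} if
\begin{equation}\label{eq:alarm}
\|z_b\|^2>\Gamma D_b\ \text{ for some node }b,\qquad \Gamma\triangleq 3KT/\eta .
\end{equation}

The tree is laid along a spanning tree of the communication graph. Each agent merges its own items with the vectors received from its children. It then sends at most $S^2$ numbers and an alarm bit to its parent, and the root broadcasts the verdict. Each matrix $W_b$ is stored and trained by the agent that holds node $b$.

\subsection{Training without labels}
Training uses independent records whose states have an unknown distribution $w$. For a frequency threshold $\theta\in(0,1]$, set
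\begin{equation}\label{eq:par}
\begin{gathered}
D=\max\{d+1,S^4\},\quad R=(\Gamma D)^{30},\quad \tau=1/(\Gamma R^2),\\
B=DR^4/\tau,\quad\kappa=\theta^2\tau^2/2,\quad N_1=\lceil\Gamma B^4/\kappa^2\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[t]
\caption{Training a comparator}\label{alg:train}
\For{each internal node $b$, children before parents}{
Draw $N_1$ fresh pairs of independent records\;
For each pair, compute $y_b$ from the two first views and $y_b'$ from the two second views, with independent factors $U_i$\;
Set $\bar y=y_b\mathbf 1\{\|y_b\|\le B\}$ and $\bar y'=y_b'\mathbf 1\{\|y_b'\|\le B\}$\;
Let $\widehat G_b$ be the average of $\frac12(\bar y\bar y'^{\top}+\bar y'\bar y^{\top})$\;
Let the rows of $W_b$ be orthonormal eigenvectors for the $\min\{S^2,\dim y_b\}$ largest eigenvalues of $\widehat G_b$\;
}
\end{algorithm}

The main difficulty is that different pairs of states can lie at very different distances. Distant pairs produce exponentially large vectors, whose sampling error would hide the close pairs. Two facts resolve this. First, the two views are conditionally independent and identically distributed, so $\E\widehat G_b$ is positive semidefinite of rank at most $S^2$ \emph{even after truncation}. Distorted pairs can therefore neither cancel nor crowd out the others. Second, \eqref{eq:alarm} is checked at every node. Each pair is detected at a node where its signal first becomes large, and up to that node truncation has almost no effect on it.

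\subsection{State estimation}
Given a list of comparators, a \emph{labeled run} of the learner proceeds as follows. The agents keep one record, called a prototype, for each label in use. Initially there are none. The first view of each new record is compared with that of every prototype, using every comparator in the list. A prototype is \emph{excluded} if some comparator raises an alarm. The record receives the label of the oldest prototype that is not excluded. If there is no such prototype, the record becomes a prototype with a uniformly random unused label. If no label is left, it receives label $1$.

The \emph{frozen labeler} applies the same rule after the run, but returns label $1$ instead of creating a prototype.

Some states may be reachable only after others are recognized. Algorithm \ref{alg:main} therefore alternates between running the learner and training.

\begin{algorithm}[t]
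\caption{Likelihood-free execution of a learner}\label{alg:main}
Set $\eta=\varepsilon^2/(8N^2S^3)$ and $\theta=\varepsilon/(4NS^2)$\;
Start with an empty list of comparators\;
\For{$S^2$ rounds}{
Call Algorithm \ref{alg:train}, taking each record from a uniformly random step of a fresh labeled run with the current list\;
Append the new comparator to the list\;
}
Perform a final labeled run and return its output and its frozen labeler\;
\end{algorithm}

\section{Theoretical guarantees}\label{sec:theory}
Assumptions \ref{as:ind} and \ref{as:var} are in force throughout, and $C,C_1,C_2,C_3$ are absolute constants.

\begin{theorem}[\textbf{Recognizing states without likelihoods}]\label{thm:test}
Let $\eta\in(0,1/2]$ and suppose that $T\Delta\ge C\log(SKT/\eta)$. Algorithm \ref{alg:train} uses time and records polynomial in $S,K,T,d,1/\theta$ and $1/\eta$. On two fresh independent records, the following hold.
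\begin{enumerate}
\item If their states agree, any comparator raises an alarm with probability at most $\eta$.
\item With probability at least $1-\eta$ over training, for all states $s\ne\tilde s$ with $w_s,w_{\tilde s}\ge\theta$, the trained comparator raises an alarm with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}

The theorem needs no linear independence of the means and no upper bound on their distances. The remaining states may have arbitrarily small weights. The required margin does not depend on $d$ or $\theta$.

\begin{theorem}[\textbf{Reproducing full observability}]\label{thm:sim}
Consider any $N$-step learner and any $\varepsilon\in(0,1)$. Suppose that
\[
T\Delta\ge C_1\log(SKTN/\varepsilon).
\]
The number of runs and the additional computation in Algorithm \ref{alg:main} are polynomial in $S,K,T,d,N$ and $1/\varepsilon$. The final run can be coupled with the ideal run so that, with probability at least $1-\varepsilon$, both of the following hold.
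\begin{enumerate}
\item The two runs have the same states, labels, actions, rewards and output.
\item For each state visited in the run, the frozen labeler gives a fresh record of that state its correct label with probability at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}

For MAOPAC with one-hot state features, this says that the actor and critic iterates \emph{equal} their fully observed counterparts with high probability, up to the names of the states. Other learners give optimality guarantees.

\begin{cor}[\textbf{$\varepsilon$-optimality}]\label{cor:control}
Consider episodes of length $H$ with rewards in $[0,1]$, and let $\varepsilon\in(0,1/2]$. If $T\Delta\ge C_2\log n$, the agents can find the following with probability at least $1-\varepsilon$, using time and episodes polynomial in $n$ and $d$.
\begin{enumerate}
\item For $n=SKTH|\mathcal A|/\varepsilon$: a policy whose expected return is within $\varepsilon$ of that of the best centralized controller that sees the state.
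\item For $n=SKTHA/\varepsilon$, when $\mathcal A$ is a product of local action sets of size at most $A$: an $\varepsilon$-Nash equilibrium. That is, no agent can raise the expected team return by more than $\varepsilon$ by changing its action rule to any history-dependent one.
\end{enumerate}
\end{cor}

In the second part, neither the joint action space nor the joint observation space enters the complexity.

\begin{cor}[\textbf{Gaussian mixtures}]\label{cor:gauss}
Let $\eta\in(0,1/2]$. Consider a mixture of $S$ Gaussians $\mathcal N(\mu_s,I_d)$ with weights at least $\theta$ and
\[
\|\mu_s-\mu_{\tilde s}\|^2\ge C_3\log(S/\eta)\quad\text{for all }s\ne\tilde s .
\]
With time and samples polynomial in $S,d,1/\theta$ and $1/\eta$, one can learn, with probability at least $1-\eta$, a test that decides with error at most $\eta$ whether two samples come from the same component.
\end{cor}

This removes both the extra factor $\log^cS$ of \cite{LL} and the comparability condition of \cite{DK}.

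\section{Lower bounds and Discussions}\label{sec:disc}
\subsection{Comparison with known likelihoods}
\begin{theorem}[\textbf{The margin is necessary}]\label{thm:margin}
For every choice of means, there are likelihoods satisfying Assumption \ref{as:var} for which every state estimator based on one record errs with probability at least $\frac14e^{-2T\Delta}$ in some state, even if it knows the likelihoods. For every choice of likelihoods, the same holds with $\Delta_{\rm KL}$ in place of $\Delta$.
\end{theorem}

Error $\eta$ thus requires $T\Delta\ge\frac12\log\frac1{4\eta}$ in general, which matches Theorem \ref{thm:test} up to a constant for small $\eta\le1/(SKT)$. In that range, \eqref{eq:KL} gives the same conclusion for \emph{each} finite-alphabet model with bounded likelihood ratios: knowing the likelihoods saves at most a factor $O(\rho^2)$ in observations per step.

The tolerances in \cite{ZS} shrink exponentially with the length $N$ of the run, which calls for an inner loop of length linear in $N$. With known likelihoods, hard decisions and a union bound already reduce this to order $\log N$. The content of Theorem \ref{thm:sim} is that the same order is attainable in polynomial time without them.

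\subsection{Comparison between one and two observations}
Algorithm \ref{alg:train} uses its data only through averages of bounded functions of two independent records. A \emph{statistical query} \cite{Kearns} of tolerance $\zeta$ specifies such a function with values in $[-1,1]$ and receives its expectation up to an error $\zeta$.

\begin{theorem}[\textbf{One observation is not enough}]\label{thm:sq}
Let $r\ge3$, $\ell\ge8r$ and $K\ge\ell^8$ be integers. Put $S=2^r$ and $t=\lfloor r/(2\log_2\ell)\rfloor$. Suppose that a record contains one observation per agent and that the state is uniform. There is a family of binary sensor models with $\Delta\ge\frac\ell4\log2$ that has the following property. For every algorithm making at most $K^{t/8}/4$ queries of tolerance $K^{-t/8}$, there are a model and valid answers for which it returns a same-state test of error at most $1/3$ with probability at most $1/3$.
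\end{theorem}

Take $K=S$ and $\ell=r^2$ with $r$ large. The margin is $\Omega(\log^2S)$, yet the number of queries or the inverse tolerance must be $S^{\Omega(\log S/\log\log S)}$. With two observations per agent, Theorem \ref{thm:test} solves the same instances in polynomial time.

\subsection{Limitations}
The constants and polynomial degrees in our proofs are very large, and we report no experiments. Each step needs one pass up and down a spanning tree, so communication still runs faster than the environment. For sensors with unbounded likelihood ratios, $\Delta$ depends on the chosen features and can be much smaller than the best error exponent.

\section{Conclusion}\label{sec:concl}
A network with conditionally independent sensors can learn as if it saw the state, in polynomial time and without a transition model, likelihoods or labels. It needs a repeated observation and a logarithmic identifiability margin. Two questions remain open. The first is whether the margin can be replaced by the Chernoff information for all finite-alphabet sensors. The second is whether the polynomial can be made small enough for practical use.

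\appendices
\section{Proof of Theorem \ref{thm:test}}
\subsection{Bounds on the features and projections}
Fix the states $(s,\tilde s)$ of the two records. For a node $b$, let $\psi_b$ be the tensor product of the $\psi_i$ over the leaves below $b$. Put $u_b=\E\psi_b$ and $\hat u_b=u_b/\|u_b\|$. By independence, $u_b$ is the tensor product of the corresponding $u_i$.

For an item $i$ of agent $k$, write $\delta_i=(x_i-\tilde x_i)/30$. Its mean is $v_i=(m_k(s)-m_k(\tilde s))/30$, and its covariance is $\preceq I/450$. Hence
\[
u_i=(1,v_i/2),\qquad\|u_i\|^2=1+\beta_i,\qquad\beta_i\triangleq\|v_i\|^2/4 .
\]
In particular, $\|u_b\|\ge1$, and $\|u_b\|$ does not decrease toward the root. By \eqref{eq:node}, $z_b=Q_b\psi_b$, where $Q_i=I$ at leaves and $Q_b=W_b\bigotimes_cQ_c$ elsewhere. Each $Q_b$ has orthonormal rows.

\begin{lemma}\label{lem:second}
For every node, $\E\psi_b\psi_b^\top\preceq\|u_b\|^4I$.
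\end{lemma}
\begin{proof}
The second-moment matrix is a tensor product over items, so it suffices to treat one item. For a unit vector $(p,q)\in\mathbb R\times\mathbb R^d$,
\[
\E(p+U\ip q\delta)^2\le p^2+p\ip qv+\tfrac13\|q\|^2\big(\|v\|^2+\tfrac1{450}\big).
\]
Since $p\ip qv\le\frac12p^2\|v\|^2+\frac12\|q\|^2$, the right side is at most $1+\|v\|^2/2=1+2\beta\le(1+\beta)^2$.
\end{proof}

\begin{lemma}\label{lem:ball}
For every node, $\E|\ip{\hat u_b}{\psi_b}|^{-1/2}\le\|u_b\|^{-1/10}$.
\end{lemma}
\begin{proof}
For one item, $\ip{u_i}{\psi_i}=1+Ua$, where $a=\ip v\delta/2$ has mean $\alpha=2\beta$ and variance at most $\beta/450$. Define
\[
\varphi(a)=\int_0^1|1+ta|^{-1/2}\,dt .
\]
For $a\ge-1$ we have $\varphi(a)=2/(1+\sqrt{1+a})$. For $a=-1-h^2$ with $h>0$ we have $\varphi(a)=2(1+h)/(1+h^2)$. Thus $\varphi\le3$ everywhere. We claim that, for all real $a$,
\begin{equation}\label{eq:tangent}
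\varphi(a)\le\varphi(\alpha)+\varphi'(\alpha)(a-\alpha)+12\Big(\frac{a-\alpha}{1+\alpha}\Big)^2 .
\end{equation}
For $a>-1$, the inequality $1+ta\ge t(1+a)$ gives
\[
\varphi''(a)=\tfrac34\int_0^1t^2(1+ta)^{-5/2}dt\le\tfrac32(1+a)^{-5/2}.
\]
On the half-line $1+a\ge(1+\alpha)/2$, this is at most $9(1+\alpha)^{-2}$, so Taylor's theorem proves \eqref{eq:tangent} there. Off that half-line, the last term of \eqref{eq:tangent} exceeds $3$. The first two terms are then nonnegative, because $a<\alpha$ and $\varphi'(\alpha)<0$. This proves the claim.

Write $\varphi(2\beta)=1/(1+g)$ with $g\ge0$. Then $1+\beta=1+2g+2g^2\le(1+g)^3$, so $\varphi(2\beta)\le(1+\beta)^{-1/3}$. Taking expectations in \eqref{eq:tangent},
\begin{align*}
\E\varphi(a)&\le(1+\beta)^{-1/3}+\frac{12\beta}{450(1+2\beta)^2}\\
&\le(1+\beta)^{-1/3}\Big(1+\frac{\beta}{30(1+\beta)}\Big)\le(1+\beta)^{-3/10},
\end{align*}
where the last step uses $\beta/(1+\beta)\le\log(1+\beta)$. Multiplying over the items gives $\E|\ip{u_b}{\psi_b}|^{-1/2}\le\|u_b\|^{-3/5}$. Normalizing $u_b$ multiplies this by $\|u_b\|^{1/2}$.
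\end{proof}

Let $\lambda_b=1-\|Q_b\hat u_b\|^2$ be the fraction of the signal lost by the projections.

\begin{lemma}\label{lem:keep}
With probability at least $1-\eta$ over training, $\lambda_b\le\eta/(2R^4)$ for all $(s,\tilde s)$ with $w_s,w_{\tilde s}\ge\theta$ and all nodes with $\|u_b\|\le R$.
\end{lemma}
\begin{proof}
Fix an internal node $b$ and condition on the matrices trained before it. Given the two states, $\bar y$ and $\bar y'$ are independent and have a common mean $\bar\mu_{s\tilde s}$. Therefore
\[
G_b\triangleq\E\widehat G_b=\sum_{s,\tilde s}w_sw_{\tilde s}\,\bar\mu_{s\tilde s}\bar\mu_{s\tilde s}^\top
\]
is positive semidefinite of rank at most $S^2$. Also, $\E\|\widehat G_b-G_b\|_F^2\le B^4/N_1\le\kappa^2/\Gamma$. By Markov's inequality, $\|\widehat G_b-G_b\|_F\le\kappa$ at all internal nodes, except with probability $2KT/\Gamma\le\eta$. Assume this event.

Let $a$ be a unit vector orthogonal to the rows of $W_b$. Then $a^\top\widehat G_ba$ is at most the $(S^2+1)$-th largest eigenvalue of $\widehat G_b$, which is at most $\kappa$ by Weyl's inequality. For $w_s,w_{\tilde s}\ge\theta$, it follows that
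\[
\theta^2\ip a{\bar\mu_{s\tilde s}}^2\le a^\top G_ba\le2\kappa=\theta^2\tau^2 .
\]
So $\bar\mu_{s\tilde s}$ lies within $\tau$ of the row space of $W_b$. This is also true if no such $a$ exists.

Now fix such a pair, and suppose that $\|u_b\|\le R$. The matrix $\bigotimes_cQ_c$ has at most $D$ rows, and they are orthonormal. Lemma \ref{lem:second} gives $\E\|y_b\|^2\le DR^4$, and hence
\[
\|\E y_b-\bar\mu_{s\tilde s}\|\le\E\|y_b\|^2/B\le\tau .
\]
Thus $\E y_b$ lies within $2\tau$ of the row space. Since $Q_bu_b=W_b\E y_b$ and $\E y_b=\bigotimes_cQ_cu_c$,
\[
\|Q_bu_b\|^2\ge\|u_b\|^2\prod_c(1-\lambda_c)-4\tau^2 .
\]
As $\|u_b\|\ge1$, we obtain $\lambda_b\le\sum_c\lambda_c+4\tau^2$. Every descendant of $b$ also has norm at most $R$, and leaves have no loss. By induction,
\[
\lambda_b\le8KT\tau^2=\frac{8\eta^2}{9KTR^4}\le\frac\eta{2R^4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}
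Algorithm \ref{alg:train} uses fewer than $4KTN_1$ records and vectors of dimension at most $D$. The complexity claim follows from \eqref{eq:par}.

If $s=\tilde s$, then $\|u_b\|=1$ at every node. Lemma \ref{lem:second} gives $\E\|z_b\|^2\le D_b$. The probability of an alarm is therefore at most $3KT/\Gamma=\eta$.

Now let $s\ne\tilde s$ have weights at least $\theta$, and assume the conclusion of Lemma \ref{lem:keep}. Call a node \emph{large} if $\|u_b\|\ge(\Gamma D_b)^{15}$. By concavity of the logarithm,
\begin{align*}
\log\|u_{\rm root}\|&=\frac T2\sum_k\log\Big(1+\frac{\|m_k(s)-m_k(\tilde s)\|^2}{3600}\Big)\\
&\ge T\Delta/7200 .
\end{align*}
Since $\Gamma S^2\le(SKT/\eta)^3$, the root is large when $C\ge45\cdot7200$. Descend from the root to a large node $b$ that has no large child.

Put $e=\hat u_b-Q_b^\top Q_b\hat u_b$, so that $\|e\|^2=\lambda_b$. If $b$ is a leaf, then $e=0$. Otherwise $\|u_b\|=\prod_c\|u_c\|\le R$, and Lemmas \ref{lem:second} and \ref{lem:keep} give $\E\ip e{\psi_b}^2\le\eta/2$. In both cases,
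\[
\Pp\big(|\ip e{\psi_b}|\ge1\big)\le\eta/2 .
\]
By Lemma \ref{lem:ball}, Markov's inequality and $\Gamma D_b\ge4$,
\[
\Pp\big(|\ip{\hat u_b}{\psi_b}|\le2\sqrt{\Gamma D_b}\big)
\le\frac{(2\sqrt{\Gamma D_b})^{1/2}}{(\Gamma D_b)^{3/2}}\le\frac1{\Gamma D_b}\le\frac\eta3 .
\]
Outside these two events,
\[
\|z_b\|\ge|\ip{Q_b\hat u_b}{z_b}|=|\ip{\hat u_b-e}{\psi_b}|>\sqrt{\Gamma D_b},
\]
so node $b$ raises an alarm.\qed

\section{Proofs of Theorem \ref{thm:sim} and the corollaries}
\subsection{Proof of Theorem \ref{thm:sim}}
For large enough $C_1$, Theorem \ref{thm:test} applies with the $\eta$ of Algorithm \ref{alg:main}. It also gives the complexity bound.

Fix a list of at most $S^2$ comparators. Call a pair of distinct states \emph{covered} if some comparator in the list raises an alarm on it with probability at least $1-\eta$, in either order. Let $\nu$ be the first step by which the ideal run has visited both states of an uncovered pair, and put $p=\Pp(\nu\le N)$. The ideal run does not depend on the list, so $p$ cannot increase when the list grows.

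\emph{Coupling.} Generate records along the ideal run, and apply all comparators to all pairs of steps. The records do not influence this run, so they are independent given its trajectory. Call two steps \emph{misjudged} if their states agree and some comparator raises an alarm, or if their states form a covered pair and none does. The probability that some two steps are misjudged is at most $N^2S^2\eta\le\varepsilon/8$.

Reveal $\sigma$ by drawing a uniformly random unused label at the first visit to each state. Drive the labeled run with the same randomness for as long as the two runs agree. If nothing is misjudged, induction shows that they agree at all steps before $\nu$. Indeed, the prototypes are the first records of the states visited so far, and exactly those of other states are excluded. When $\nu\le N$, the runs then also have the same state at step $\nu$.

\emph{Progress.} Suppose that $p>\varepsilon/2$ at the start of a round. By the coupling, the labeled run visits both states of some uncovered pair with probability at least $\varepsilon/4$. One fixed uncovered pair is therefore visited with probability at least $\varepsilon/(4S^2)$. Each of its two states has probability at least $\theta$ at a uniformly random step.

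The training records come from independent runs. Each is taken at an independently chosen step, so given its state it has the law in Assumption \ref{as:ind}. By Theorem \ref{thm:test}, the pair is covered after the round, except with probability $\eta$. There are fewer than $S^2$ pairs. Hence the final list has $p\le\varepsilon/2$, except with probability $S^2\eta\le\varepsilon/8$.

\emph{The frozen labeler.} Condition on the final list and on an ideal trajectory with $\nu>N$. For a visited state $s$, compare a fresh record of $s$ with the first record of each visited state. Let $q_s$ be the probability of a misjudgment, given those first records. Then $\E q_s\le S^2\eta+S\eta$, and so
\[
\Pp\big(\max_sq_s>\varepsilon\big)\le2S^3\eta/\varepsilon\le\varepsilon/4 .
\]
Both claims hold unless training fails, $\nu\le N$, two steps are misjudged, or some $q_s$ exceeds $\varepsilon$. These events have total probability at most $\varepsilon/8+\varepsilon/2+\varepsilon/8+\varepsilon/4=\varepsilon$.\qed

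\subsection{Proof of Corollary \ref{cor:control}}
We use two known facts about fully observed episodic problems with rewards in $[0,1]$. For any accuracy $\varepsilon'$ and failure probability $\varepsilon'$:
\begin{itemize}
\item an $\varepsilon'$-optimal deterministic Markov policy can be learned with time and episodes polynomial in $S,H,1/\varepsilon'$ and the number of actions \cite{Dann};
\item in a common-reward game, a deterministic Markov $\varepsilon'$-Nash equilibrium can be learned by successive best responses, with time and episodes polynomial in $K,S,A,H,1/\varepsilon'$ \cite{SMB}.
\end{itemize}
The agents can run identical copies of either method by sharing the team reward and random bits along the spanning tree.

Put $\varepsilon_1=\varepsilon/(8SH^2)$. The learner first finds a policy $\pi$ that is $\varepsilon/2$-optimal in part 1, or an $\varepsilon/2$-equilibrium in part 2. Call $\pi$ \emph{relevant}, and in part 2 call its unilateral deviations relevant as well.

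The learner then visits every state that a relevant policy reaches at some step with probability at least $\varepsilon_1$. In part 1, it plays $\pi$ for $O(\varepsilon_1^{-1}\log n)$ episodes. In part 2, for each agent, label and step, it fixes the other agents at $\pi$ and uses the first fact to maximize, within $\varepsilon_1/2$, the probability of that label at that step. It plays each resulting policy for $O(\varepsilon_1^{-1}\log n)$ episodes. The whole learner takes $N=n^{O(1)}$ steps, and its failure probability can be made at most $\varepsilon/2$.

Apply Theorem \ref{thm:sim} with accuracy $\varepsilon_1$, and deploy $\pi$ with the frozen labeler. With probability at least $1-\varepsilon$, the learner succeeds and the conclusions of that theorem hold. Any deviation in the partially observed problem can be imitated in the fully observed one by a randomized policy that generates the records itself. The two episodes agree until an unvisited state or a wrong label occurs, which has probability at most $SH\varepsilon_1+H\varepsilon_1$. Their expected returns thus differ by at most $2SH^2\varepsilon_1=\varepsilon/4$. The same holds for $\pi$ itself, and both parts follow.\qed

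\subsection{Proof of Corollary \ref{cor:gauss}}
Given a sample $X\sim\mathcal N(\mu_s,I)$, draw independent standard Gaussian vectors $g_1,\dots,g_{2T}$ with average $\bar g$. Put $\xi_t=X/\sqrt{2T}+g_t-\bar g$. These vectors are jointly Gaussian and uncorrelated, each with law $\mathcal N(\mu_s/\sqrt{2T},I)$. They form a record with $K=1$.

Choose $T=O(\log(S/\eta))$ such that $T\log2\ge C\log(ST/\eta)$. For large enough $C_3$, all squared distances between the $\mu_s$ are at least $2T$. Then $\Delta\ge\log2$, and Theorem \ref{thm:test} applies.\qed

\section{Proofs of the lower bounds}
\subsection{Proof of Theorem \ref{thm:margin}}
For two laws $P,Q$ with affinity $\mathsf a=\int\sqrt{dP\,dQ}$, the two error probabilities of any test sum to at least $\mathsf a^2/2$, and $\mathsf a^2\ge e^{-D_{\rm KL}(P\|Q)}$ \cite[Ch.~2]{Tsy}. This proves the second claim.

For the first claim, take a pair attaining \eqref{eq:margin}. Let $h_k$ be half the distance between its two means at agent $k$, and put $c_k=\sqrt{1+h_k^2}$. On a line through these means, take the two points at distance $c_k$ from their midpoint. Give them probabilities $(1\pm h_k/c_k)/2$ in one state and the reverse in the other. These laws have the required means, variance one along the line, and squared affinity $1/(1+h_k^2)$. Use point masses for the other states. For a whole record,
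\[
\mathsf a^2=\prod_k(1+h_k^2)^{-2T}\ge e^{-2T\Delta}.
\]
This proves the first claim.\qed

\subsection{Proof of Theorem \ref{thm:sq}}
Hidden parities are a standard source of hardness for mixtures of product distributions \cite{FOS,CM}. We hide a linear code, so that the states are also well separated.

Draw $g_1,\dots,g_\ell$ independently and uniformly from $\mathbb F_2^r$. By Hoeffding's inequality, some nonzero $s$ has $\ip{g_j}s=1$ for fewer than $\ell/4$ indices with probability at most $2^re^{-\ell/8}<1/2$. Some nonempty set of at most $t$ of the vectors sums to zero with probability at most $\ell^t2^{-r}<1/2$. Fix vectors for which neither event occurs.

For an injection $J:\{1,\dots,\ell\}\to\{1,\dots,K\}$, define a model with states $s\in\mathbb F_2^r$ and observations in $\{\pm1\}$. Agent $J(j)$ has mean $\frac12(-1)^{\ip{g_j}s}$, and all other agents have mean zero. Then $\Delta\ge\frac\ell4\log2$.

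Let $f$ be a function of two records with $|f|\le1$, and let $\hat f$ denote its Fourier coefficients. Write $f_0$ for its mean under fair coins. Given $J$ and the states $(s,\tilde s)$, its mean is
\begin{equation}\label{eq:fourier}
f_0+\sum_{(V,V')\ne(\emptyset,\emptyset)}\pm\,2^{-|V|-|V'|}\,\hat f\big(J(V),J(V')\big).
\end{equation}
Here $V,V'\subseteq\{1,\dots,\ell\}$, and the sign is $(-1)^{\ip{g_V}s+\ip{g_{V'}}{\tilde s}}$ with $g_V=\sum_{j\in V}g_j$.

Take $J$ uniformly at random. If $|V\cup V'|=a$, then $(J(V),J(V'))$ is uniform on at least $\binom Ka$ indices. By Parseval's identity, the expected absolute value of the coefficient is at most $\binom Ka^{-1/2}$. The terms with a given $a$ therefore have total expected absolute value at most
\[
\Big(\frac54\Big)^a\binom\ell a\binom Ka^{-1/2}\le\Big(\frac54\Big)^a\Big(\frac{\ell^3}K\Big)^{a/2}\le2^{-a}K^{-a/4}.
\]

For a query, the states are independent and uniform. Only terms with $g_V=g_{V'}=0$ survive the averaging, and these have $a>t$. By Markov's inequality, $f_0$ is a valid answer except with probability $K^{-t/8}$ over $J$. Run the algorithm with the answers $f_0$. Its queries and its output are then independent of $J$, and all answers are valid with probability at least $3/4$.

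Finally, let $f$ be the alarm probability of the test returned in this run. For any fixed states, \eqref{eq:fourier} differs from $f_0$ by at most $K^{-1/4}$ in expectation over $J$. A test of error at most $1/3$ must have alarm probabilities on $(s,s)$ and on $(s,\tilde s)$, with $s\ne\tilde s$, that differ by at least $1/3$. This has probability at most $6K^{-1/4}$. With an oracle that answers $f_0$ whenever that is valid, the success probability averaged over $J$ is at most $1/4+6K^{-1/4}<1/3$. Some $J$ attains this bound.\qed

\end{document}
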